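# The Computational Price of Pruning in Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical game-theoretic analysis learns a game from a noisy simulator. With $q$ players and $n$ actions each, uniform sampling captures all mixed Nash equilibria, at accuracy $\varepsilon$ and failure probability $\delta$, using $O(n^q\ln(n/\delta)/\varepsilon^2)$ queries. Mishra, Cousins, and Greenwald proposed to lower this cost with a pruning criterion that is cheap to evaluate. We determine how much computation such a saving needs in the worst case.

Fix $q\ge2$, and let $\Delta$ lie between $2/\sqrt n$ and a small constant. We study $\Delta$-*isolated* general-sum games, which have a unique, strict equilibrium and in which a gap of $\Delta$ excludes every other action. Put $H=\ln^2(2+n\Delta^2)/\Delta^2$. We give a pruning algorithm that is correct on all games and that learns $\Delta$-isolated games in time $e^{O(H)}$ with $O(n^q\ln(n/\delta)/\Delta^2)$ queries, however small $\varepsilon$ is. Our main result is a converse. Under randomized Gap-ETH and mild regularity of the parameters, there is a $c>0$ such that every algorithm that is correct on all games and runs in time $e^{cH}$ needs $\Omega(n^q\ln(n/\delta)/\varepsilon^2)$ queries on some $\Delta$-isolated games. Below this time threshold, the worst-case saving over uniform sampling is only a constant factor.

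## Introduction

Many games of practical interest are available only through a simulator, which takes a strategy profile and returns noisy utilities. Empirical game-theoretic analysis (EGTA) builds an empirical game from such samples. A standard goal is *dual Nash containment*: every true equilibrium should be an approximate equilibrium of the empirical game, and every approximate equilibrium of the empirical game should be an approximate true equilibrium (Tuyls et al. 2020; Areyan Viqueira, Cousins, and Greenwald 2020).

Estimating every utility to within $\varepsilon$ achieves this goal. Progressive sampling algorithms try to spend less by *pruning* utilities that no longer matter. For pure equilibria, pruning is decided by comparing a utility with its neighbors. Mishra, Cousins, and Greenwald (2022) proposed an equally cheap rule for mixed equilibria, PS-REG-M, which is still used as a baseline (Lanier, Farmer, and Vorobeychik 2026).

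The lemma behind that rule fails for mixed equilibria, as a $2\times2$ example shows. This leaves open whether some other cheap rule could take its place. We show that, under standard complexity assumptions, no cheap rule can reliably save queries, even on games where almost all of the queries are unnecessary.

We first repair the lemma, replacing pure regret by a quantity that we call the *equilibrium gap*. The resulting algorithm, PS-GAP, meets the mixed guarantee claimed for PS-REG-M, but its pruning test is expensive. We then prove that the expense is necessary for every algorithm, whether or not it is based on pruning. For a fixed number $q$ of players, $2/\sqrt n\le\Delta\le\Delta_0$ with $\Delta_0$ a small constant, and regular parameters (Definition 5), the results are as follows. All rows concern algorithms that are correct on every game.

| Algorithm | Time on $\Delta$-isolated games | Worst-case queries on $\Delta$-isolated games |
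|---|---|---|
| Uniform sampling | linear in the queries | $O(n^q\ln(n/\delta)/\varepsilon^2)$ |
| Any, under Gap-ETH (Theorem 3) | at most $e^{cH}$ | $\Omega(n^q\ln(n/\delta)/\varepsilon^2)$ |
| PS-GAP (Theorem 2) | $e^{O(H)}$ | $O(n^q\ln(n/\delta)/\Delta^2)$ |

The lower bound is tight in both resources. Its query count matches uniform sampling, including the logarithm, and its time exponent matches PS-GAP up to a constant. The time threshold is $n^{\Theta(\log n)}$ for constant $\Delta$, and rises to $2^{\Theta(n)}$ at $\Delta=\Theta(n^{-1/2})$. For example, take two players, small constant $\Delta$ and $\delta$, and $\varepsilon=1/n$. Then $O(n^2\log n)$ queries suffice, but polynomial-time algorithms need $\Omega(n^4\log n)$.

Finally, we show that the difficulty is not only one of searching for a reason to prune. When $\Delta$ is polynomially small, untrusted hints leave a polynomial-time algorithm with a cost of $\Omega(n^q\ln(1/\delta)/\varepsilon^2)$ queries, unless the polynomial hierarchy collapses (Theorem 4).

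### Related Works

Areyan Viqueira, Cousins, and Greenwald (2020), Cousins et al. (2022), and Mishra, Cousins, and Greenwald (2022) design pruning algorithms for dual containment. Maiti, Jamieson, and Ratliff (2023) prove instance-dependent sample bounds for finding one equilibrium of a zero-sum game with two columns. We know of no earlier lower bound for simulation-based games that ties queries to running time. Such trade-offs are known in other learning problems (Berthet and Rigollet 2013). The idea of turning a sample-efficient learner into a refutation algorithm appears in Daniely, Linial, and Shalev-Shwartz (2013).

For explicitly given games, deciding uniqueness of equilibrium is hard (Gilboa and Zemel 1989; Conitzer and Sandholm 2008). Lipton, Markakis, and Mehta (2003) find $\Delta$-equilibria in time $n^{O(\log n/\Delta^2)}$. Quasi-polynomial lower bounds for constrained approximate equilibria were proved by Braverman, Ko, and Weinstein (2015) and by Deligkas, Fearnley, and Savani (2016), building on Aaronson, Impagliazzo, and Moshkovitz (2014). Golowich (2026) gives a recent fine-grained study of approximate equilibria and free games. We do not claim the exponent $\log^2n/\Delta^2$ as new for explicitly given games. Our contribution is to show that $H$ is the threshold at which saving queries becomes possible.

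Our construction borrows several devices:

- A fallback equilibrium is used by Conitzer and Sandholm (2008).
- Actions that punish a non-uniform opponent go back to Althöfer (1994) and Feder, Nazerzadeh, and Saberi (2007).
- Splitting a formula into blocks with small pairwise overlap follows Babichenko, Papadimitriou, and Rubinstein (2016).

Isolation is a relative of approximation stability (Awasthi et al. 2010).

## Learning Framework

We first fix notation for games and learners. We then state our complexity assumption and the sparsification theorem that our algorithm uses.

### Basic Game Theory

There are $q\ge2$ players, and player $p$ has a set $S_p$ of $n$ actions. We regard these sets as disjoint and write $S=\prod_pS_p$. The utilities $u_p:S\to[-1,1]$ extend to mixed profiles $\sigma$ by expectation. Throughout, $q$ is fixed, and implicit constants may depend on it.

**Definition 1 (Loss and Regret).** The *loss* of an action $a\in S_p$ against $\sigma$ is
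$$\ell(a,\sigma;u)=\max_{a'\in S_p}u_p(a',\sigma_{-p})-u_p(a,\sigma_{-p}).$$
Player $p$'s *regret* is $\mathrm{Reg}_p(\sigma;u)=\sum_{a\in S_p}\sigma_p(a)\,\ell(a,\sigma;u)$, and $\mathrm{Reg}=\max_p\mathrm{Reg}_p$.

We write $\mathrm E^\diamond_\gamma(u)$ for the set of mixed profiles of regret at most $\gamma$, and $\mathrm E^\diamond(u)=\mathrm E^\diamond_0(u)$.

### Formal Model of Simulation-Based Games

A *simulator* for $u$ answers a query $s\in S$ with a fresh random vector in $[-1,1]^q$ of mean $u(s)$. A *learner* is a randomized algorithm that places queries adaptively and returns a utility table $\hat u$. The table need not consist of sample means. Each query takes at least one time step.

**Definition 2 (Correctness).** A learner is *$(\varepsilon,\delta)$-correct* if, for every game and simulator, with probability at least $1-\delta$ it halts with
$$\mathrm E^\diamond(u)\subseteq\mathrm E^\diamond_{4\varepsilon}(\hat u)\subseteq\mathrm E^\diamond_{8\varepsilon}(u).\tag{1}$$

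Our lower bounds assume only (1). Our algorithm meets the stronger guarantee stated for PS-REG-M:
$$\mathrm E^\diamond(u)\subseteq\mathrm E^\diamond_{4\varepsilon}(\hat u)\quad\text{and}\quad\mathrm E^\diamond_\gamma(\hat u)\subseteq\mathrm E^\diamond_{2\varepsilon+3\gamma/2}(u)\ \text{ for all }\gamma\ge0.\tag{2}$$
Both hold whenever $\|\hat u-u\|_\infty\le\varepsilon$. By Hoeffding's inequality, uniform sampling is therefore correct with $O(n^q\ln(n/\delta)/\varepsilon^2)$ queries.

### Complexity Assumption and Sparsification

A *$d$-bounded formula* is a CNF formula in which each clause has one to three distinct variables and each variable occurs in at most $d$ clauses. A formula on $M$ variables is *$\nu$-far* if every assignment violates at least $\nu M$ clauses. We use the bounded-occurrence form of the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017).

**Assumption 1 (Randomized Gap-ETH).** There are constants $d,\nu_0,c_0>0$ such that no bounded-error randomized algorithm distinguishes satisfiable from $\nu_0$-far $d$-bounded formulas in time $O(2^{c_0M})$.

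**Theorem 1 (Reis and Rothvoss 2022, Corollary 5).** There is a constant $C$ such that, for all $X\subseteq[-1,1]^m$, $z\in\operatorname{conv}X$ and $k\ge1$, some average of $k$ points of $X$, with repetition allowed, lies within $C\sqrt{\ln(2+m/k)/k}$ of $z$ in the maximum norm.

The case $k>m$ follows from the case $k=m$ by appending zero coordinates.

Our time bounds are expressed through
$$H(n,\Delta)=\frac{\ln^2(2+n\Delta^2)}{\Delta^2}.$$

## Pruning for Mixed Equilibria

This section explains why pure regret is the wrong criterion for mixed equilibria and gives a sound replacement. Proofs of the lemmas and theorems from here on are in the Appendix.

### Old Regret Pruning

Lemma 3 of Mishra, Cousins, and Greenwald (2022) asserts (2) whenever
$$|u_p(s)-\hat u_p(s)|\le\max\{\varepsilon,\ \mathrm{Reg}_p(s;\hat u)/2\}\quad\text{for all }p\text{ and all }s\in S.$$

**Counterexample 1.** Let $\hat u$ be matching pennies with utilities $\pm1$. Obtain $u$ by raising player 1's utility at one losing profile from $-1$ to $0$. Her empirical regret at that profile is $2$, so the hypothesis holds for every $\varepsilon$. The uniform profile is an equilibrium of $\hat u$. In $u$, her two actions earn $1/2$ and $0$ against it, so its true regret is $1/4$. Thus (2) fails for $\varepsilon<1/8$.

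The proof of that lemma applies the hypothesis at profiles where the opponents mix, although it is assumed only at pure profiles. The example does not affect the guarantees for pure equilibria.

### A New Pruning Criterion

An action can be estimated coarsely if it performs badly against everything that is nearly an equilibrium.

**Definition 3 (Equilibrium Gap).** For an action $a$ and a pure profile $s$, let
$$G(a;u)=\min_\sigma\big[\mathrm{Reg}(\sigma;u)+\ell(a,\sigma;u)\big],\qquad G(s;u)=\max_pG(s_p;u).$$

Thus $G(a;u)=0$ exactly when $a$ is a best response at some equilibrium.

**Definition 4 (Isolated Game).** A game is *$\Delta$-isolated*, for $\Delta>0$, if there is a pure profile $o$ such that $G(a;u)\ge\Delta$ for every action $a\notin\{o_1,\dots,o_q\}$.

In such a game, $o$ is the unique equilibrium, and it is strict. The next lemma holds for all games and shows that errors proportional to the gap are harmless.

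**Lemma 1.** Let $\eta\ge0$ and $0\le\theta\le1/(8q)$. Suppose $|\hat u_p(s)-u_p(s)|\le\eta+\theta G(s;u)$ for all $p$ and $s$. Then, for all mixed profiles $\sigma$ and actions $a$,
$$|\mathrm{Reg}(\sigma;\hat u)-\mathrm{Reg}(\sigma;u)|\le2\eta+4q\theta\,\mathrm{Reg}(\sigma;u),$$
$$|G(a;\hat u)-G(a;u)|\le4\eta+8q\theta\,G(a;u).$$

Gaps can be approximated by enumerating sparse profiles, in the manner of Lipton, Markakis, and Mehta (2003).

**Lemma 2.** Given a game $v$ with utilities in $[-1,1]$ and $\eta\in(0,1]$, one can compute numbers $\tilde G(a)\in[G(a;v),\,G(a;v)+\eta]$ for all actions $a$ in $e^{O(H(n,\eta))}$ arithmetic operations.

These two lemmas give a progressive sampling algorithm. Its parameter $\Delta$ limits the time spent on pruning tests.

> **Algorithm 1: PS-GAP$(\varepsilon,\delta,\Delta)$**
>
> Initially every action is active. A profile is active if all of its actions are.
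>
> For $t=1,\dots,T=\lceil\log_2(2/\varepsilon)\rceil$, with $\eta_t=2^{-t}$:
>
> 1. Query each active profile $s$ afresh $\lceil2\eta_t^{-2}\ln(4qn^qt^2/\delta)\rceil$ times. Overwrite $\hat u(s)$ with the mean of these samples.
> 2. If $\eta_t\ge\Delta/(112q)$, apply Lemma 2 to $\hat u$ with precision $\eta_t$. Deactivate every action with $\tilde G(a)\ge35q\eta_t$.
> 3. If at most one profile is active, or if $t=T$, return $\hat u$.

### Efficiency Bounds and Correctness

**Theorem 2.** Let $\varepsilon,\Delta\in(0,1]$ and $\delta\in(0,1/10]$, and put $\Lambda(g)=\ln(n/\delta)+\ln\ln(16/g)$. On every game, with probability at least $1-\delta$, PS-GAP has the following properties.

1. Its output satisfies (2).
2. It queries each profile $s$ only $O(\Lambda(g)/g^2)$ times, where $g=\max\{\varepsilon,G(s;u)\}$ if $G(s;u)\ge\Delta$, and $g=\varepsilon$ otherwise.
3. If the game is $\Delta$-isolated, it places $O(n^q\Lambda(\Delta)/\Delta^2)$ queries in total.

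It performs $O(1)$ arithmetic operations per query and $e^{O(H(n,\Delta))}$ further operations.

For $\Delta\ge2/\sqrt n$ we have $\Lambda(\Delta)=O(\ln(n/\delta))$, which gives the bound quoted in the Introduction.

## Limits of Pruning

We now show that the running time of PS-GAP is necessary for any saving beyond a constant factor.

### Lower Bounds

**Definition 5 (Regular Parameters).** Positive rational functions $\Delta(n),\varepsilon(n),\delta(n)$ are *regular* if they are computable in time $\mathrm{poly}(n)$ and, for all large $n$,
$$\Delta(n)\ge\frac2{\sqrt n},\qquad\frac{\Delta(n)}2\le\Delta(n+1)\le\Delta(n),\qquad\varepsilon(n)\le\frac1{80},\qquad\delta(n)\le\frac1{10}.$$

**Theorem 3.** Fix $q\ge2$ and suppose Assumption 1 holds. There are constants $c,\Delta_0>0$ with the following property. Take any regular parameters with $\Delta\le\Delta_0$ and any $(\varepsilon,\delta)$-correct learner. For infinitely many $n$, there is a $\Delta$-isolated game, with a $\{\pm1\}^q$-valued simulator, on which with probability greater than $1/3$ the learner

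- takes more than $e^{cH(n,\Delta)}$ steps, or
- places more than $c\,n^q\ln(n/\delta)/\varepsilon^2$ queries.

The same conclusion holds under weaker assumptions with smaller time bounds. Under randomized ETH, the time bound is $\exp(H/\ln^CH)$ for a constant $C$, where $H=H(n,\Delta)$. Under $\mathsf{NP}\not\subseteq\mathsf{BPP}$, if $\Delta\le n^{-\Omega(1)}$, it is any fixed polynomial in $n$.

Correctness on all games is essential here. The learner is not promised that the game is isolated, and its cost comes from having to rule out further equilibria.

An analyst might hope to justify pruning with a short argument, such as a chain of dominated strategies, that the learner only has to check. To model this, let a *hinted learner* receive an additional string of polynomial length. It must be $(\varepsilon,\delta)$-correct for every hint, but it needs to be efficient only for the best one. The hint may, for instance, list the exact utilities.

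**Theorem 4.** Fix $q\ge2$ and suppose $\mathsf{coNP}\not\subseteq\mathsf{AM}$. There is a constant $c>0$ with the following property. Take any regular parameters with $\Delta\le n^{-\Omega(1)}$, any hinted learner, and any polynomial $P$. For infinitely many $n$, there is a $\Delta$-isolated game, with a simulator, on which for every hint, with probability greater than $1/3$, the learner takes more than $P(n)$ steps or places more than $c\,n^q\ln(1/\delta)/\varepsilon^2$ queries.

The assumption holds unless the polynomial hierarchy collapses (Boppana, Håstad, and Zachos 1987).

### The Hard Games

We turn a formula into a game. If the formula is far, the game is isolated. If it is satisfiable, each profile in a constant fraction of $S$ decides whether a hidden mixed profile is an equilibrium. Stopping early then amounts to refuting the formula.

Let $B\ge1$ be an integer and $L\ge1$ a perfect square. Put $K=BL$ and $\lambda=1/(8\sqrt L)$. Call a family $\mathcal T\subseteq\{\pm1\}^K$ *good* if
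$$\max_{\tau\in\mathcal T}\langle\tau,v\rangle\ge2\lambda\|v\|_1\quad\text{for all }v\in\mathbb R^K.\tag{3}$$
By the separation theorem, this is equivalent to $[-2\lambda,2\lambda]^K\subseteq\operatorname{conv}\mathcal T$. Small good families come from the classical embedding of $\ell_2$ into $\ell_1$ by random signs (Schechtman 1981).

**Lemma 3.** In time $\mathrm{poly}(2^BL)$ one can sample a family of size at most $10^6L2^B$ that is good with probability at least $0.99$.

Let $\varphi$ be a $d$-bounded formula whose $KB$ variables are arranged in a $K\times B$ array. The value $+1$ means true.

**Constraints.** We describe $\varphi$ by inequalities $\langle\psi,w\rangle\le\kappa$ on $w\in\mathbb R^{K\times B}$.

- For a clause on $k$ variables, $\psi$ is the falsifying assignment on those variables and zero elsewhere, and $\kappa=k-2$. A $\pm1$ assignment satisfies the clause exactly when it satisfies this inequality.
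- For each variable, we include the *box constraints* $w_{ij}\le1$ and $-w_{ij}\le1$.

We split the constraints into *batches*, so that different constraints in a batch involve disjoint sets of columns. A batch therefore has at most $B$ members. Each row $i$ gives two box batches, $\{w_{ij}\le1\}_j$ and $\{-w_{ij}\le1\}_j$. A clause shares a column with fewer than $3dK$ other clauses, so greedy coloring puts the clauses into at most $3dK$ further batches.

**Actions.** Every player $p$ has an *exit* action $o_p$. Players 1 and 2 also have the following actions.

- Player 1 has *row actions* $(i,\alpha)\in[K]\times\{\pm1\}^B$. She has an *audit* $J$ for every subset $J$ of a batch, including the empty set.
- Player 2 has *column actions* $(j,\tau)\in[B]\times\mathcal T$. He has an *audit* $\tau$ for every $\tau\in\mathcal T$.

So far each player has at most $C_dBL2^B$ actions, where $C_d$ depends only on $d$. We assume $n\ge2C_dBL2^B$ and fill each $S_p$ up to size $n$ with a set $F_p$ of *free actions*. Put $F=\prod_pF_p$ and $N=|F|\ge(n/2)^q$.

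Let $W_1$ consist of player 1's row and free actions. Let $W_2$ consist of player 2's column and free actions.

**Utilities.** For $a\in W_1$, let $\mu(a)\in\mathbb R^K$ be the $i$th unit vector if $a=(i,\alpha)$, and zero if $a$ is free. For $\beta=(j,\tau)$, let $Z(\beta)\in\mathbb R^{K\times B}$ have $\tau$ as its $j$th column and zeros elsewhere. For free $\beta$, let $Z(\beta)=0$. Write $Z_i$ for the $i$th row of $Z$. For $a\in W_1$ and $\beta\in W_2$, define
$$R(a,\beta)=\begin{cases}\frac1{16}\big(\langle\alpha,Z_i(\beta)\rangle-\lambda\big)&\text{if }a=(i,\alpha),\\0&\text{if }a\text{ is free},\end{cases}$$
$$U(J,\beta)=\frac14\sum_{(\psi,\kappa)\in J}\Big(\langle\psi,Z(\beta)\rangle-\frac{\kappa\lambda}B\Big),\qquad V(a,\tau)=\frac12\Big\langle\tau,\ \mu(a)-\frac{\mathbf 1}{2K}\Big\rangle.$$
All three lie in $[-1,1]$. For $U$, this is because at most one constraint of $J$ meets the nonzero column of $Z(\beta)$.

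A player who exits receives $0$. Otherwise, utilities are given by the following table.

| Player and action | Condition | Utility if it holds | Utility otherwise |
|---|---|---|---|
| 1, playing $s_1\in W_1$ | $s_2\in W_2$ | $R(s_1,s_2)$ | $-1$ |
| 1, playing audit $J$ | $s_2\in W_2$ | $U(J,s_2)$ | $-1$ |
| 2, playing $s_2\in W_2$ | $s_1\in W_1$ | $0$ | $-1$ |
| 2, playing audit $\tau$ | $s_1\in W_1$ | $V(s_1,\tau)$ | $-1$ |
| $p\ge3$, playing a free action | $s_1\in W_1$ | $0$ | $-1$ |

Finally, let $\varepsilon\le1/80$ and $b\in\{0,1\}^F$. The game $u^b$ is obtained by lowering player 1's utility at each $s\in F$ from $0$ to $-40\varepsilon b_s$. Its simulator returns independent $\pm1$ coordinates with the required means.

In every one of these games, the exit profile is a strict equilibrium with margin $1$, so finding one equilibrium is easy. Whether there are others depends on $\varphi$.

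**Lemma 4.** If $\mathcal T$ is good and $\varphi$ is $\nu$-far, with $\nu\le1$, then every $u^b$ is $\Delta$-isolated for all $0<\Delta\le\nu\lambda/(320d)$.

**Lemma 5.** If $\mathcal T$ is good and $\varphi$ is satisfiable, then there are mixed profiles $(\sigma^s)_{s\in F}$, not depending on $b$, such that $\mathrm{Reg}(\sigma^s;u^b)=10\varepsilon b_s$.

In the satisfiable case, a correct output therefore reveals all of $b$. Recovering $N$ noisy bits is expensive, as in Feige et al. (1994).

**Lemma 6.** Suppose $\mathcal T$ is good, $\varphi$ is satisfiable, and $\delta\le1/10$. Run an $(\varepsilon,\delta)$-correct learner on $u^b$. Each of the following events has probability less than $0.51$.

1. For uniformly random $b$, the learner halts within $N\ln(N/\delta)/(32000\varepsilon^2)$ queries.
2. For $b=0$, the learner halts within $N\ln(1/\delta)/(32000\varepsilon^2)$ queries.

To obtain the theorems, we take $L=\Theta(\Delta^{-2})$ and $B=\Theta(\log(n\Delta^2))$. A game with $n$ actions then encodes $B^2L=\Theta(H(n,\Delta))$ variables.

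## Conclusion

Pruning for mixed equilibria can be made sound, and on $\Delta$-isolated games it removes the dependence of the query cost on $\varepsilon$. Under Gap-ETH, and for $2/\sqrt n\le\Delta\le\Delta_0$, the time this takes is $e^{\Theta(H(n,\Delta))}$. With a sufficiently small constant in the exponent, no learner that is correct on all games improves on uniform sampling by more than a constant factor in the worst case over this class.

These results are asymptotic, and we have not optimized their constants. They leave room for constant-factor savings and for cheap rules that work well on particular families of games. Our hard games are general-sum, so the lower bounds say nothing about zero-sum games. It would be useful to identify natural classes in which equilibrium gaps can be approximated in polynomial time.

## Appendix

### Notation

Functions of actions, such as $R,U,V,Z$ and $\mu$, extend to distributions by expectation. We write $z_+=\max\{z,0\}$, and $\mathrm{kl}$ denotes binary relative entropy.

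The function $\ln^2(2+z)/z$ is decreasing for $z>0$, because $\ln(2+z)>2z/(2+z)$. Hence $H(n,\eta)$ is decreasing in $\eta$. For $\eta\le1\le C$ we have
$$H(n,\eta)\ge\ln^2(2+n)\qquad\text{and}\qquad H(n,\eta/C)\le C^2H(n,\eta).\tag{4}$$

### Nash Containment Lemma

**Proof of Lemma 1.** Fix $\sigma$. Write $r=\mathrm{Reg}(\sigma;u)$ and $\ell(a)=\ell(a,\sigma;u)$. By definition, $G(a;u)\le r+\ell(a)$. Averaging gives $\sum_a\sigma_p(a)G(a;u)\le2r$ for every player $p$.

Since $G(s;u)\le\sum_pG(s_p;u)$, every $a\in S_p$ satisfies
$$|\hat u_p(a,\sigma_{-p})-u_p(a,\sigma_{-p})|\le\eta+\theta\big(G(a;u)+2(q-1)r\big)\le\zeta+\theta\ell(a),$$
where $\zeta=\eta+(2q-1)\theta r$.

Player $p$'s best-response payoff falls by at most $\zeta$, because a true best response has $\ell(a)=0$. It rises by at most $\max_a(\zeta+\theta\ell(a)-\ell(a))\le\zeta$. Therefore
$$|\ell(a,\sigma;\hat u)-\ell(a)|\le2\zeta+\theta\ell(a).\tag{5}$$
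Averaging (5) over $\sigma_p$ shows that $\mathrm{Reg}_p$ changes by at most $2\zeta+\theta r\le2\eta+4q\theta r$. Taking the maximum over $p$ proves the first claim.

Adding (5) to the first claim shows that $r+\ell(a)$ changes by at most $4\eta+8q\theta(r+\ell(a))$. Since $8q\theta\le1$, minimizing the resulting upper and lower bounds over $\sigma$ proves the second claim. ∎

### Algorithm Correctness Proofs

**Proof of Lemma 2.** Call a strategy *$k$-uniform* if it is uniform on a multiset of $k$ actions. Put $\xi=\eta/(4q)$ and $k=\lceil C'\ln(2+n\eta^2)/\xi^2\rceil$, for a sufficiently large constant $C'$. Then $k\ge\xi^{-2}$. In dimension $m=q(n+1)$ we have $m/k\le n\eta^2$, so the error in Theorem 1 is at most $\xi$.

Let $\tilde G(a)$ be the minimum of $\mathrm{Reg}(\sigma;v)+\ell(a,\sigma;v)$ over profiles of $k$-uniform strategies. Clearly $\tilde G(a)\ge G(a;v)$.

For the other direction, start from any $\sigma$. Consider the $m$ numbers $v_p(\sigma)$ and $v_p(a',\sigma_{-p})$, over all $p$ and $a'\in S_p$. As a function of any one player's strategy, each is the expectation of a $[-1,1]$-valued function. Theorem 1 therefore lets us replace that strategy by a $k$-uniform one while changing each number by at most $\xi$.

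We do this for each player in turn. Each number changes by at most $q\xi$ in total, so regret and loss each change by at most $2q\xi$. Hence $\tilde G(a)\le G(a;v)+\eta$.

The number of profiles enumerated is
$$\binom{n+k-1}k^q\le\big(e(1+n/k)\big)^{qk}=e^{O(H(n,\eta))},$$
since $n/k\le n\eta^2$. Each takes $\mathrm{poly}(n,k)$ operations, and this factor is absorbed by (4). ∎

**Proof of Theorem 2.** Imagine that the samples for every round and profile are drawn in advance. By Hoeffding's inequality, the probability that some round-$t$ mean errs by more than $\eta_t$, for some $t$, is at most $\sum_t\delta/(2t^2)<\delta$. Assume that this does not happen. Put $\theta=1/(24q)$.

*Invariant.* We claim that every action deactivated in round $t$ satisfies $\eta_t\le\theta G(a;u)$.

Suppose this holds for all earlier rounds. After step 1 of round $t$, active profiles have error at most $\eta_t$. An inactive profile $s$ was last sampled in a round in which one of its actions was deactivated, so its error is at most $\theta G(s;u)$. If the test is run, Lemmas 1 and 2 give
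$$\tfrac23G(a;u)-4\eta_t\le\tilde G(a)\le\tfrac43G(a;u)+5\eta_t.\tag{6}$$
Thus $\tilde G(a)\ge35q\eta_t$ implies $G(a;u)\ge24q\eta_t$, which proves the claim. In particular, actions used in an equilibrium are never deactivated, so some profile always remains active.

*Correctness.* We show that the output satisfies
$$|\mathrm{Reg}(\sigma;\hat u)-\mathrm{Reg}(\sigma;u)|\le\varepsilon+\tfrac13\mathrm{Reg}(\sigma;u)\quad\text{for all }\sigma,\tag{7}$$
which implies (2). If the algorithm returns in round $T$, then (7) follows from Lemma 1 and $\eta_T\le\varepsilon/2$.

Otherwise it returns in a round $t$ with a single active profile $o$. By the invariant, every $s\ne o$ satisfies $\eta_t\le\theta G(s;u)$ and has error at most $\theta G(s;u)$. Subtract the constant $\hat u_p(o)-u_p(o)$ from each table $\hat u_p$. This changes no regret, and it leaves error zero at $o$ and at most $2\theta G(s;u)$ elsewhere. Lemma 1, with parameters $0$ and $2\theta$, gives (7).

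*Queries.* By (6), a test in round $t$ deactivates every remaining action with $G(a;u)\ge56q\eta_t$. Suppose $G(a;u)\ge\Delta$. Since $G(a;u)\le4$, the first $t$ with $G(a;u)\ge56q\eta_t$ satisfies
$$\eta_t>\frac{G(a;u)}{112q}\ge\frac{\Delta}{112q}.$$
The test is therefore run in that round, if the algorithm reaches it. Sample sizes grow geometrically and $\eta_T>\varepsilon/4$, so part 2 follows.

In a $\Delta$-isolated game, only one profile survives the first round with $\eta_t\le\Delta/(56q)$. The algorithm returns no later than that round, which gives part 3.

*Time.* There are $O(\log(2/\Delta))$ tests, each with $\eta_t\ge\Delta/(112q)$. Lemma 2 and (4) bound their total cost by $e^{O(H(n,\Delta))}$. ∎

### Properties of the Hard Games

**Proof of Lemma 3.** Draw $m=10^6L$ independent uniform vectors $h_1,\dots,h_m\in\{\pm1\}^L$. With $h$ also uniform, let
$$X=\sup_{\|v\|_2\le1}\Big(\mathbb E_h|\langle h,v\rangle|-\frac1m\sum_{t=1}^m|\langle h_t,v\rangle|\Big)\ge0.$$
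Symmetrization, followed by the contraction inequality for the 1-Lipschitz map $|\cdot|$ (Ledoux and Talagrand 1991), gives
$$\mathbb EX\le2\,\mathbb E\Big\|\frac1m\sum_t\xi_th_t\Big\|_2\le2\sqrt{L/m}=0.002,$$
where the $\xi_t$ are independent signs. By Markov's inequality, $X\le1/4$ with probability at least $0.99$.

Khintchine's inequality gives $\mathbb E_h|\langle h,v\rangle|\ge\|v\|_2/2$. So when $X\le1/4$, every $v\in\mathbb R^L$ satisfies
$$\frac1m\sum_t|\langle h_t,v\rangle|\ge\frac{\|v\|_2}4\ge2\lambda\|v\|_1.$$

Let $\mathcal T$ consist of the concatenations $(\pm h_t,\dots,\pm h_t)$ of $B$ blocks, over all $t$ and all $2^B$ choices of signs. For $v=(v^1,\dots,v^B)\in\mathbb R^K$,
$$\max_{\tau\in\mathcal T}\langle\tau,v\rangle=\max_t\sum_{j=1}^B|\langle h_t,v^j\rangle|\ge\sum_{j=1}^B\frac1m\sum_t|\langle h_t,v^j\rangle|\ge2\lambda\|v\|_1.\qquad∎$$

**Proof of Lemma 4.** For distributions $x$ on $W_1$ and $y$ on $W_2$, put
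$$U^*=\max_JU(J,y),\qquad V^*=\max_\tau V(x,\tau),\qquad\chi=\frac{\nu\lambda}{16d}.$$
The empty audit gives $U^*\ge0$, and (3) gives $V^*\ge\lambda\|\mu(x)-\mathbf 1/(2K)\|_1$.

*Step 1: we show that, for all $x$ and $y$,*
$$R(x,y)\le-\chi+U^*+V^*.\tag{8}$$

Let $w=(B/\lambda)Z(y)$. Define $D_i=\frac1B\sum_j(1-|w_{ij}|)_+\in[0,1]$ and $\bar D=\frac1K\sum_iD_i$. For any batch, the audit consisting of its violated constraints shows that
$$\frac\lambda B\sum_{(\psi,\kappa)\text{ in the batch}}(\langle\psi,w\rangle-\kappa)_+\le4U^*.\tag{9}$$

Applying (9) to the two box batches of row $i$ gives
$$16R((i,\alpha),y)\le\frac\lambda B\sum_j(|w_{ij}|-1)\le-\lambda D_i+8U^*.$$
Free actions have $R=0$. Averaging over $x$ and using $\|D\|_\infty\le1$, we obtain
$$16R(x,y)\le-\lambda\langle\mu(x),D\rangle+8U^*\le-\frac{\lambda\bar D}2+V^*+8U^*.\tag{10}$$

Now round $w$ to its signs, breaking ties arbitrarily. This assignment violates at least $\nu KB$ clauses. For a violated clause on $k$ variables,
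$$\langle\psi,w\rangle-\kappa=\sum|w_{ij}|-(k-2)\ge2-\sum(1-|w_{ij}|)_+,$$
where both sums run over the variables of the clause.

We add these inequalities over the violated clauses. There are at most $3dK$ clause batches, and each variable occurs in at most $d$ clauses. Hence (9) gives
$$2\nu KB\le3dK\cdot\frac{4BU^*}\lambda+dKB\bar D,$$
that is, $\lambda\bar D\ge2\nu\lambda/d-12U^*$. Substituting into (10) gives $16R(x,y)\le-\nu\lambda/d+14U^*+V^*$, which implies (8).

*Step 2: near an equilibrium, player 2 mostly avoids $W_2$.*

Let $\mathrm{Reg}(\sigma;u^b)\le\Delta$, where $\Delta\le\chi/20\le1/8$. Put $\omega_p=\sigma_p(W_p)$ for $p=1,2$. Suppose for a contradiction that $\omega_2\ge1/4$.

Every action in $W_2$ earns $-(1-\omega_1)$, so these actions have a common loss. That loss is at most $\Delta/\omega_2\le4\Delta$. Comparison with the exit action gives $1-\omega_1\le4\Delta$, and so $\omega_1\ge1/2$.

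Let $x$ and $y$ be $\sigma_1$ and $\sigma_2$ conditioned on $W_1$ and $W_2$. Player 2's best audit earns $\omega_1V^*-(1-\omega_1)$. Comparison with it gives $\omega_1V^*\le4\Delta$, and so $V^*\le8\Delta$.

Player 1's best audit earns $\omega_2U^*-(1-\omega_2)$. Her strategy $x$ earns at most $\omega_2R(x,y)-(1-\omega_2)$, because $b$ only lowers her utilities. By (8),
$$\mathrm{Reg}_1(\sigma;u^b)\ge\omega_1\omega_2\big(U^*-R(x,y)\big)\ge\tfrac18(\chi-8\Delta)\ge\tfrac32\Delta.$$
This is a contradiction, so $\omega_2<1/4$.

*Step 3: isolation.*

Every non-exit action of player 1 now earns at most $2\omega_2-1<-1/2$, so its loss is at least $1/2$. It follows that $\omega_1\le2\Delta\le1/4$. Every non-exit action of any other player then earns at most $2\omega_1-1\le-1/2$, so its loss is also at least $1/2$.

Thus, for every $\sigma$ and every non-exit action $a$, either $\mathrm{Reg}(\sigma;u^b)>\Delta$ or $\ell(a,\sigma;u^b)\ge1/2$. Hence $G(a;u^b)\ge\Delta$. ∎

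**Proof of Lemma 5.** Let $z\in\{\pm1\}^{K\times B}$ satisfy $\varphi$, and let $z_i$ be its $i$th row. Since $\mathcal T$ is good, for each $j$ there is a distribution $\pi_j$ on $\mathcal T$ whose mean is $2\lambda$ times the $j$th column of $z$. For $s\in F$, define $\sigma^s$ as follows.

- Player 1 plays $s_1$ with probability $1/2$, and each $(i,z_i)$ with probability $1/(2K)$.
- Player 2 plays $s_2$ with probability $1/2$, and each $(j,\tau)$ with probability $\pi_j(\tau)/(2B)$.
- Every other player $p$ plays $s_p$.

We have $\mu(\sigma^s_1)=\mathbf 1/(2K)$. So every action of every player $p\ge2$ earns $0$, and these players have no regret.

We also have $Z(\sigma_2^s)=(\lambda/B)z$. Since $z$ satisfies every constraint, each audit of player 1 earns at most $0$. A row action $(i,\alpha)$ earns $\frac\lambda{16}(\langle\alpha,z_i\rangle/B-1)\le0$, with equality when $\alpha=z_i$. A free action $f$ earns $-20\varepsilon b_{(f,s_{-1})}\le0$.

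Her best-response payoff is therefore $0$, and her actual payoff is $-10\varepsilon b_s$. ∎

**Proof of Lemma 6.** From an output $\hat u$, define $\hat b_s=0$ if $\sigma^s\in\mathrm E^\diamond_{4\varepsilon}(\hat u)$, and $\hat b_s=1$ otherwise. This decoding is used only in the analysis. By Lemma 5, if (1) holds for $u^b$, then $\hat b=b$.

Let $Q$ be the query limit, and cut the learner off if it tries to exceed it. Let $P_b$ be the law of this run on $u^b$, and let $Q_s$ be its number of queries at $s$. Let $A_b$ be the event that it halts within the limit with $\hat b=b$. Write $b^s$ for $b$ with bit $s$ flipped.

The simulators for $u^b$ and $u^{b^s}$ differ in one coordinate at one profile, where the two means are $0$ and $-40\varepsilon\ge-1/2$. Bounding relative entropy by $\chi^2$-divergence, one sample contributes at most $2(40\varepsilon)^2=3200\varepsilon^2$ in either direction. The chain rule and data processing (as in Kaufmann, Cappé, and Garivier 2016, Lemma 1) give
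$$\mathrm{kl}\big(P_b(A_b),P_{b^s}(A_b)\big)\le3200\varepsilon^2\,\mathbb E_bQ_s.\tag{11}$$

For part 1, let $\rho$ and $\rho'$ be the averages of $P_b(A_b)$ and $P_{b^s}(A_b)$ over uniform $b$ and uniform $s\in F$. For fixed $b$, the $N$ events $A_{b^s}$ are disjoint, and each is a failure on $u^b$. Reindexing therefore gives
$$\rho'=\frac1{N2^N}\sum_b\sum_{s\in F}P_b(A_{b^s})\le\frac\delta N.$$
Average (11), use the joint convexity of $\mathrm{kl}$, and apply $\mathrm{kl}(\rho,\rho')\ge\rho\ln(1/\rho')-\ln2$. This yields
$$\rho\le\frac{3200\varepsilon^2Q/N+\ln2}{\ln(N/\delta)}\le0.1+\frac{\ln2}{\ln10}<0.41.$$
The probability of halting within the limit is at most $\rho+\delta<0.51$.

For part 2, fix $b=0$ and average over $s$ alone. Correctness gives $\rho'\le\delta$. The same calculation then applies with $\ln(1/\delta)$ in place of $\ln(N/\delta)$. ∎

### Lower Bound Proofs

**Proof of Theorem 3.** Take $d,\nu_0,c_0$ from Assumption 1, with $\nu_0\le1$, and put $\nu=\nu_0/64$. Choose a rational $\Delta_0>0$ such that
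$$\Delta_0\le\frac\nu{2560d}\qquad\text{and}\qquad2C_d\Delta_0^2\le1.$$

*Parameters.* Let $n_0$ be such that the conditions of Definition 5, and $\Delta\le\Delta_0$, hold for $n\ge n_0$. For such $n$, put
$$L=\lfloor\Delta_0/\Delta\rfloor^2,\qquad B=\lfloor\tfrac12\log_2(n\Delta^2)\rfloor,\qquad M(n)=B^2L.$$
Both $B$ and $L$ are at least $1$, and they have the following properties.

- We have $B2^B\le4^B\le n\Delta^2$. Hence $2C_dBL2^B\le n$, and the construction fits into $n$ actions.
- We have $\Delta\le\Delta_0/\sqrt L\le\nu\lambda/(320d)$, as Lemma 4 requires.
- We have $M(n)=\Theta(H(n,\Delta))$, with constants depending only on $\Delta_0$. By (4), $n\le e^{O(\sqrt{M(n)})}$.
- In passing from $n$ to $n+1$, $B$ at most doubles and $\sqrt L$ at most quadruples. Hence $M(n+1)\le64M(n)$.

*Reduction.* Suppose that for all large $n$, on every $\Delta$-isolated game with a $\{\pm1\}^q$-valued simulator, the learner stays within both bounds of the theorem with probability at least $2/3$.

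Given a $d$-bounded formula on a sufficiently large number $M$ of variables, find the least $n\ge n_0$ with $M(n)\ge M$. Then $M(n)\le64M$. Add unused variables until there are $M(n)=KB$ of them. A $\nu_0$-far formula becomes $\nu$-far.

Sample $\mathcal T$ by Lemma 3, choose $b$ uniformly, and simulate the learner on $u^b$. Answer "far" exactly when it halts within $2^{c_0M/2}$ steps and $Q$ queries. Here $Q$ is an integer between one half of the limit in Lemma 6(1) and that limit.

We have $H(n,\Delta)=O(M)$ and $N\ge(n/2)^q\ge n$. So for a small enough constant $c$, these two cutoffs exceed the two bounds in the theorem.

*Analysis.* If the formula is far, Lemmas 3 and 4 show that we answer "far" with probability at least $0.99\cdot\frac23=0.66$. If it is satisfiable, Lemmas 3 and 6 bound this probability by $0.52$.

Each simulated sample can be generated from $\mathrm{poly}(n,M)$ fair bits, accurately enough that the total variation error of the whole run is at most $0.01$. A constant number of repetitions then distinguishes the two cases with bounded error. The total time is
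$$2^{c_0M/2}\,\mathrm{poly}(n,M)=2^{c_0M/2+O(\sqrt M)},$$
which contradicts Assumption 1.

*Weaker assumptions.* Dinur's (2007) PCP theorem supplies constants $d,\nu_0$ and a polynomial-time reduction from 3SAT instances of size $m$ to $d$-bounded formulas on $M\le m\ln^{O(1)}m$ variables. The output is satisfiable if the input is, and $\nu_0$-far otherwise. We compose it with the reduction above, changing only the step cutoff.

A time bound of $\exp(H/\ln^CH)$, for large enough $C$, then decides 3SAT in time $2^{o(m)}$. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), this contradicts randomized ETH.

If $\Delta\le n^{-\Omega(1)}$, then $n=\mathrm{poly}(M)$. A polynomial time bound then gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

**Proof of Theorem 4.** Use the PCP reduction and the parameters of the preceding proof, so that $n=\mathrm{poly}(M)$. Suppose that for all large $n$, every $\Delta$-isolated game and simulator admit a hint that keeps the learner within both bounds with probability at least $2/3$. Consider the following protocol for unsatisfiability.

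1. Arthur samples $\mathcal T$ with public coins.
2. Merlin sends a hint.
3. With fresh coins, Arthur simulates the hinted learner on $u^0$. He accepts if it halts within $P(n)$ steps and $Q$ queries, where $Q$ is an integer between one half of the limit in Lemma 6(2) and that limit.

If the formula is far and $c$ is small enough, Lemmas 3 and 4 show that Merlin can make Arthur accept with probability at least $0.66$.

If the formula is satisfiable, then with any fixed hint the learner is an ordinary $(\varepsilon,\delta)$-correct learner. Lemmas 3 and 6 bound the acceptance probability by $0.52$, whatever Merlin does.

Simulating the samples with fair bits changes these probabilities by at most $0.01$. We have thus obtained a constant-round Arthur–Merlin protocol with a constant gap. Such protocols define the class $\mathsf{AM}$ (Babai 1985), so $\mathsf{coNP}\subseteq\mathsf{AM}$, a contradiction. ∎
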